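# The Ceiling on Inflation: Sharp Limits on Scaling Up the Minimum Norm Interpolator in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Freeman (2025) showed that multiplying the minimum $\ell_2$ norm interpolator by a constant $c>1$ can divide its generalization error by a constant factor, along sequences of Gaussian problems that change with the sample size $n$. We determine how large this gain can be. For Gaussian covariates, homoskedastic noise and deterministic $c\ge1$, its supremum over all dimensions, covariances and signals is exactly $1+n/(2+1/\mathrm{SNR})$. We then fix an infinite-dimensional Gaussian problem and let $n$ grow. If the noise variance is bounded below, inflation is harmful for all large $n$. Without noise, we find the gain up to a factor $1+o(1)$, for every trace-class covariance and every signal of finite norm. This leads to an integral test that decides exactly which sequences of gains a fixed Gaussian problem can sustain: $\log n\log\log n$ is attainable for all large $n$, and $(\log n)^{1+\eta}$ is not, for any $\eta>0$. In the noiseless case the same barrier holds, in probability, for data-dependent $c$. Finally, the gain tends to one for every fixed design with a finite fourth moment, Gaussian or not, when the noise variance is bounded below.

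## 1 Introduction

We consider over-parameterized linear regression with $n$ independent samples

$$x_i\sim N(0,\Sigma),\qquad y_i=x_i^T\beta+\varepsilon_i,\qquad \beta^T\Sigma\beta=1,$$

in dimension $n+2\le d\le\infty$. Let $\theta_{MN}$ be the interpolator of minimum $\ell_2$ norm, and let $G$ denote expected excess prediction error.

Freeman (2025) found that $G(c\theta_{MN})<G(\theta_{MN})$ for some $c>1$ when $\Sigma$ is anisotropic enough and $\beta$ is aligned with its leading eigenvectors, and named this the *Inflation Property*. That paper proves an improvement by a constant factor, even at vanishing signal-to-noise ratio. For a data-splitting variant it proves an improvement by a diverging factor. In these results $\Sigma$ and $\beta$ vary with $n$.

We study the *gain*

$$\Gamma_n=\frac{G(\theta_{MN})}{\inf_{c\ge1}G(c\theta_{MN})}$$

and ask two questions. How large can it be at a given sample size? How much of it survives when the distribution is held fixed and data accumulate? The answers are as follows.

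- **A sharp ceiling.** With noise variance $\sigma^2$, the supremum of $\Gamma_n$ over Gaussian problems is $1+n/(2+\sigma^2)$ for every $n$ (Theorem 2.4). The constant factor can therefore be raised to order $n$, and no further.

- **Noise ends inflation.** Fix a problem whose noise variance is bounded below. For Gaussian covariates with $d=\infty$, the Inflation Property fails beyond an explicit sample size (Theorem 2.5). For arbitrary covariates with a finite fourth moment, $\Gamma_n\to1$ (Theorem 2.6).

- **An exact law without noise.** Every fixed noiseless Gaussian problem with $d=\infty$ satisfies
$$1/\Gamma_n=(1+o(1))(1-K+Kf_n),$$
where $K\in[0,1]$ measures how close $\beta$ is to an eigenvector and $f_n\in(0,1)$ depends only on the spectrum (Theorem 2.7). The gain can be unbounded only when $\beta$ is an eigenvector.

- **An integral test.** We characterize all sequences $g_n$ such that some fixed Gaussian problem has $\Gamma_n\ge g_n$ for all large $n$ (Theorem 2.9). If $g_n$ is nondecreasing and $g_n/n$ is nonincreasing, the condition is $\sum_n1/(ng_n)=\infty$. In particular, inflation never changes the exponent of a power-law learning curve. In noiseless problems, choosing $c$ after seeing the data does not evade the test (Theorem 2.11).

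### 1.1 Related Literature

The closest work is Freeman (2025), from which we take the question, the model and the expansion of $G(c\theta_{MN})$ as a quadratic in $c$. Ranade and Sahai (2026) study a single-spike model with a deterministic training design, in which the best predictor in the span of the data is a multiple of $\theta_{MN}$. The gain there is unbounded even with one sample. Theorem 2.4 shows that the randomness of a Gaussian design rules this out for deterministic $c$. Other forms of anti-shrinkage include negative ridge penalties (Kobak et al., 2020; Tsigler and Bartlett, 2023) and mixed-sign spectral filters (Zhao, 2026). Our bounds concern multiples of $\theta_{MN}$ only.

Deterministic equivalents for ridgeless regression were obtained by Hastie et al. (2022) for $d$ proportional to $n$, and by Cheng and Montanari (2024) in a dimension-free setting. Misiakiewicz and Saeed (2024) treat kernel ridge regression, and Cheng (2026) treats analytic spectral filters. These equivalents predict the formula in Theorem 2.7, and they cover some non-Gaussian designs. However, they impose quantitative conditions on the spectrum, and the dimension-free results of Cheng and Montanari and of Cheng assume $\beta^T\Sigma^{-1}\beta<\infty$. The integral test requires a statement about expected error for every spectrum and every signal, so we prove one directly. The constant in Theorem 2.4 comes from fluctuations that the equivalents discard.

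Bartlett et al. (2020) observed that benign overfitting in a fixed infinite-dimensional problem requires a narrow range of eigenvalue decay. Theorem 2.9 is in the same spirit. The proof of Theorem 2.6 shows that the noise variance of an interpolator cannot decay polynomially for any fixed design with linearly independent samples and a finite fourth moment. Li et al. (2023) obtained lower bounds of this kind under assumptions on the kernel.

Several tools are borrowed. Removing one eigendirection at a time and the Cauchy–Schwarz bound on the noise variance follow Bartlett et al. (2020). The variance inequality in the proof of Theorem 2.4 is of the type studied by Cacoullos (1982). The self-consistent equation in Proposition 4.3 follows the method of Silverstein and Bai (1995).

## 2 Results

We begin with the bound at a given sample size. The rest of the section concerns a fixed problem, first with noise and then without.

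### 2.1 Definitions and Notation

**Definition 2.1 (Gaussian problem).** Let $n+2\le d\le\infty$, where $d=\infty$ means that we work in $\ell^2$.

1. The covariance $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, an orthonormal eigenbasis $(v_i)$, and finite trace.
2. The signal satisfies $\|\beta\|<\infty$ and $\beta^T\Sigma\beta=1$.
3. The pairs $(x_i,\varepsilon_i)$ are i.i.d. with $x_i\sim N(0,\Sigma)$, $\mathbb E[\varepsilon_i\mid x_i]=0$ and $\sigma^2\le\mathbb E[\varepsilon_i^2\mid x_i]\le\sigma_{max}^2<\infty$, for some $\sigma\ge0$.

Write $X$ for the design, $Y$ for the label vector, $\Pi=X^\dagger X$ and $\theta_{MN}=X^\dagger Y$. For homoskedastic noise of variance $\sigma^2$, the signal-to-noise ratio is $1/\sigma^2$.

**Definition 2.2 (Error and gain).** Let $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$, $R(\theta)=\|\theta-\beta\|_\Sigma^2$ and $G(\theta)=\mathbb E R(\theta)$. Set

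$$\Gamma_n=\frac{G(\theta_{MN})}{\inf_{c\ge1}G(c\theta_{MN})},\qquad c_{opt}=\arg\min_{c\in\mathbb R}G(c\theta_{MN}).$$

Here $c$ is deterministic, but it may depend on $n$ and on the problem. The Inflation Property is the statement $\Gamma_n>1$.

**Definition 2.3 (Fixed problem).** A *fixed* Gaussian problem has $d=\infty$ and a law for $(x,y)$ that does not depend on $n$. For $\kappa>0$ let

$$d_k(\kappa)=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\kappa}\Big)^k .$$

Define $\kappa_n$ by $d_1(\kappa_n)=n$, and set

$$f_n=\frac{d_2(\kappa_n)}{n}\in(0,1),\qquad K=\frac{\|\beta\|^4}{(\beta^T\Sigma\beta)(\beta^T\Sigma^{-1}\beta)}\in[0,1].$$

We put $K=0$ when $\beta^T\Sigma^{-1}\beta=\infty$.

By Cauchy–Schwarz, $K=1$ exactly when $\beta$ is an eigenvector of $\Sigma$. Note also that $\kappa_n\to0$ and $nf_n\to\infty$.

### 2.2 The Largest Gain at a Given Sample Size

**Theorem 2.4.** *Every Gaussian problem satisfies*

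$$\Gamma_n\le 1+\frac{n}{2+\sigma^2}.$$

*For every $n\ge1$ and $\sigma\ge0$, the right side equals the supremum of $\Gamma_n$ over finite-dimensional Gaussian problems with homoskedastic noise of variance $\sigma^2$.*

Taking $\sigma=0$ gives $G(c\theta_{MN})\ge\frac2{n+2}G(\theta_{MN})$ for all $c\ge1$, whatever the noise. The theorem also locates the limit of inflation at vanishing signal-to-noise ratio. For homoskedastic noise, a gain bounded away from one is possible exactly when $n\cdot\mathrm{SNR}$ is bounded away from zero.

### 2.3 Fixed Problems with Noise

**Theorem 2.5.** *Consider a Gaussian problem with $\sigma>0$. Let $k\le d$ be an integer with $k\ge8\|\beta\|^2\operatorname{tr}(\Sigma)/\sigma^2$. If $n\ge2+2\operatorname{tr}(\Sigma)/\lambda_k$, then $c_{opt}<1$. In particular, a fixed Gaussian problem with $\sigma>0$ has the Inflation Property for only finitely many $n$.*

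A weaker conclusion holds without Gaussianity. It applies, for example, to any bounded kernel whose separable reproducing kernel Hilbert space contains the regression function.

**Theorem 2.6.** *Let $x$ have any fixed law on a separable Hilbert space with $\mathbb E\|x\|^4<\infty$, and let $\Sigma=\mathbb E[xx^T]$. Let the signal and noise be fixed and as in Definition 2.1, with $\sigma>0$. Put $\Gamma_n=1$ when $G(\theta_{MN})=\infty$. Then $\Gamma_n\to1$. If the samples are almost surely linearly independent, then $\Gamma_n=1$ for infinitely many $n$.*

### 2.4 Fixed Problems without Noise

**Theorem 2.7.** *Every fixed noiseless Gaussian problem satisfies*

$$\frac1{\Gamma_n}=(1+o(1))\,(1-K+Kf_n).$$

*If also $K>0$ and $\limsup_n f_n<1$, then $c_{opt}=1+(1+o(1))\kappa_n\|\beta\|^2$.*

There are thus three cases. If $K=0$, the gain tends to one. If $0<K<1$, it is asymptotically at most $1/(1-K)$. If $\beta$ is an eigenvector, it is asymptotic to $1/f_n$.

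**Example 2.8.** Let $a>1$. Comparing the sums $d_1$ and $d_2$ with integrals gives the following.

1. If $\lambda_i=i^{-a}$, then $f_n\to1-1/a$. Hence $\Gamma_n\to a/(a-K)$.
2. If $\lambda_i=i^{-1}\log^{-a}(i+1)$, then $f_n\sim(a-1)/\log n$. For an eigenvector $\beta$, we get $\Gamma_n\sim(\log n)/(a-1)$.

### 2.5 Which Gains Can Be Sustained

For a sequence $g_n\ge1$, define its envelope

$$g_n^*=\sup_{m\ge1}\ g_m\min(m/n,\,n/m).$$

If $g_n$ is nondecreasing and $g_n/n$ is nonincreasing, then $g^*=g$. Changing finitely many terms of $g$ changes $g^*$ by at most a constant factor.

**Theorem 2.9 (Integral test).** *Let $g_n\ge1$ be any sequence. There is a fixed Gaussian problem with $\Gamma_n\ge g_n$ for all large $n$ if and only if*

$$\sum_n\frac1{n\,g_n^*}=\infty. \tag{2.1}$$

**Corollary 2.10.** *The following hold for fixed Gaussian problems.*

1. *Some problem has $\Gamma_n\ge\log n\log\log n$ for all large $n$. For no $\eta>0$ does any problem have $\Gamma_n\ge(\log n)^{1+\eta}$ for all large $n$.*
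2. *Every problem has $\Gamma_n=o(n)$. For each sequence $g_n=o(n)$, some problem has $\Gamma_n\ge g_n$ infinitely often.*
3. *If $G(\theta_{MN})=n^{-a+o(1)}$ and $\inf_{c\ge1}G(c\theta_{MN})=n^{-b+o(1)}$, then $a=b$.*

### 2.6 Data-Dependent Constants

The next result allows the constant to depend on both the sample and the true signal.

**Theorem 2.11.** *For every fixed noiseless Gaussian problem and every $\eta>0$,*

$$\mathbb P\Big(\min_{c\in\mathbb R}R(c\theta_{MN})\ge(1-\eta)f_n\,R(\theta_{MN})\Big)\to1 .$$

*Consequently, if $g_n\ge1$ and random scalars $\hat c_n$ satisfy $\liminf_n\mathbb P\big(R(\hat c_n\theta_{MN})\le R(\theta_{MN})/g_n\big)>0$, then (2.1) holds.*

We do not know whether (2.1) remains necessary for all noiseless non-Gaussian designs.

## 3 Proof Sketch

Reflection symmetry lets us treat one eigendirection at a time. In direction $v_i$ the interpolator recovers a random fraction $P_i$ of the signal. It also spreads a squared error proportional to $(1-P_i)^2\xi_i$ over the other directions, where $\xi_i$ is a Gaussian quadratic form that we call the *leakage*. A deterministic constant can correct the mean of $P_i$, but it cannot remove the fluctuations of $P_i$ or the leakage.

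The fluctuations give Theorem 2.4. The variable $P_i$ depends on a $\chi^2_n$ variable, and integration by parts bounds its variance from below by exactly the amount needed.

In a fixed problem the leakage dominates the fluctuations. When $f_n$ stays away from one, $1-P_i\approx\kappa_n/(\lambda_i+\kappa_n)$ and $\xi_i\approx f_n/(1-f_n)$. When $f_n\to1$, we avoid these approximations and use a comparison with ridge regression to show that $\xi_i\to\infty$.

The integral test reflects the finiteness of $\operatorname{tr}(\Sigma)$. The quantity $n\kappa_n$, which is roughly the trace of the unlearned directions, must tend to zero. Its rate of decrease in $\log n$ is $f_n/(1-f_n)$, so the leakage cannot stay very small forever.

## 4 Proofs

### 4.1 Results from Linear Algebra

Throughout, write

$$m=\mathbb E[\beta^T\Sigma\theta_{MN}],\quad M=\mathbb E\|\theta_{MN}\|_\Sigma^2,\quad F=1-m,\quad G_n=G(\theta_{MN}),\quad V_n=\mathbb E\|\Sigma^{1/2}X^\dagger\|_F^2 .$$

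For Gaussian problems $M$ is finite. Indeed, $XX^T$ dominates a multiple of a Wishart matrix with $n+2$ degrees of freedom, whose inverse is integrable.

**Proposition 4.1.** *For any design with $0<M<\infty$:*

1. *$c_{opt}=m/M$ and $m-M=F-G_n$.*
2. *If $m\le M$, then $\Gamma_n=1$. Otherwise,*
$$\Gamma_n=1+\frac{(m-M)^2}{M-m^2},\qquad \frac1{\Gamma_n}=\frac{1-F^2/G_n}{M}. \tag{4.1}$$
3. *$F=\mathbb E[\beta^T\Sigma(I-\Pi)\beta]$ and $G_n\ge\mathbb E\|(I-\Pi)\beta\|_\Sigma^2+\sigma^2V_n$.*
4. *The gain is at most that of the noiseless problem with the same design and signal.*

*Proof.* The first two claims follow by minimizing $G(c\theta_{MN})=1-2cm+c^2M$ and using $M-m^2=G_n-F^2$. Given $X$, the noise variables are independent and centered. They therefore leave $m$ unchanged and add $c^2N$ to $G(c\theta_{MN})$, for some $N\ge\sigma^2V_n$. This gives the third claim. The fourth follows because $c^2N\ge N$ for $c\ge1$. ∎

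For a Gaussian problem, the vectors $a_i=Xv_i/\sqrt{\lambda_i}$ are i.i.d. $N(0,I_n)$. Put

$$A=XX^T=\sum_j\lambda_ja_ja_j^T,\qquad A_i=A-\lambda_ia_ia_i^T,\qquad w_i=\lambda_i(\beta^Tv_i)^2,$$

so that $\sum_iw_i=1$. Also define

$$C_i=A_i^{-1}\Big(\sum_{j\ne i}\lambda_j^2a_ja_j^T\Big)A_i^{-1},\qquad \xi_i=a_i^TC_ia_i,\qquad s_i=a_i^TA_i^{-1}a_i .$$

By the Sherman–Morrison formula,

$$P_i:=v_i^T\Pi v_i=\lambda_ia_i^TA^{-1}a_i=\frac{\lambda_is_i}{1+\lambda_is_i}.$$

Let $q_i=\mathbb E(1-P_i)$.

**Proposition 4.2.** *For every Gaussian problem,*

$$F=\sum_iw_iq_i,\qquad \mathbb E\|(I-\Pi)\beta\|_\Sigma^2=\sum_iw_i\,\mathbb E\big[(1-P_i)^2(1+\xi_i)\big], \tag{4.2}$$

$$M\ge\sum_iw_i\,\mathbb EP_i^2+\sigma^2V_n,\qquad V_n\ge\frac1n\sum_i(\mathbb EP_i)^2. \tag{4.3}$$

*If $n\ge3$, then also*

$$q_i\le\frac{\operatorname{tr}(\Sigma)}{(n-2)\lambda_i}. \tag{4.4}$$

*Proof.* The reflection $v_i\mapsto-v_i$ commutes with $\Sigma$ and preserves the law of $X$. Hence $\mathbb E\Pi$ and $\mathbb E[\Pi\Sigma\Pi]$ are diagonal in the basis $(v_i)$. For $j\ne i$, Sherman–Morrison gives

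$$v_j^T\Pi v_i=\sqrt{\lambda_i\lambda_j}\,(1-P_i)\,a_j^TA_i^{-1}a_i .$$

Therefore

$$\|(I-\Pi)v_i\|_\Sigma^2=\lambda_i(1-P_i)^2(1+\xi_i),\qquad \|\Pi v_i\|_\Sigma^2=\lambda_i\big(P_i^2+(1-P_i)^2\xi_i\big).$$

This proves (4.2) and the bound on $M$. Two applications of Cauchy–Schwarz give

$$V_n=\sum_i\lambda_i^2\,\mathbb E[a_i^TA^{-2}a_i]\ge\sum_i\mathbb E\frac{P_i^2}{\|a_i\|^2}\ge\sum_i\frac{(\mathbb EP_i)^2}{n}.$$

Finally, $\lambda_i(1-P_i)\le1/s_i\le a_i^TA_ia_i/\|a_i\|^4$. Now use $\mathbb EA_i\preceq\operatorname{tr}(\Sigma)I$ and $\mathbb E\|a_i\|^{-2}=1/(n-2)$. ∎

### 4.2 Results from Probability Theory

We use three standard facts.

**(P1)** If $a\sim N(0,I_n)$ and $S$ is symmetric, then $\|a^TSa-\operatorname{tr}S\|_{L^r}\le C_r\|S\|_F$ for each $r\ge1$. This follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(P2)** If $Z$ is a $k\times N$ standard Gaussian matrix with $2\le k\le N$, then for $t>0$,

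$$\mathbb P\Big(\|Z^\dagger\|>\frac{e\sqrt N}{N-k+1}\,t\Big)\le t^{-(N-k+1)}.$$

See Halko et al. (2011, Proposition A.3).

**(P3)** Let $0\le\mu_j\le L$ be summable, and let $Z$ have independent columns $\sqrt{\mu_j}\,a_j$ with $a_j\sim N(0,I_n)$. Then for $t>0$,

$$\mathbb P\Big(\|Z\|>\big(\textstyle\sum_j\mu_j\big)^{1/2}+\sqrt{Ln}+t\sqrt L\Big)\le e^{-t^2/2}.$$

See Halko et al. (2011, Propositions 10.1 and 10.3). Infinitely many columns are handled by monotone limits.

### 4.3 Preparatory Results

Fix $\delta\in(0,1)$. We write $U=O_*(b)$ if, for each $r\ge1$, we have $\|U\|_{L^r}\le C_{r,\delta}\,b$ for all $n\ge n_0(r,\delta)$. The constants never depend on the spectrum or on a coordinate index. Such bounds can be multiplied by Hölder's inequality and summed by Minkowski's inequality.

**Proposition 4.3.** *Let $\mu_j\ge0$ be summable, $\gamma\ge0$ and $\kappa>0$. Let $a,a_1,a_2,\dots$ be i.i.d. $N(0,I_n)$. Set*

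$$H=\gamma I+\sum_j\mu_ja_ja_j^T,\qquad C=H^{-1}\Big(\sum_j\mu_j^2a_ja_j^T\Big)H^{-1},\qquad p_j=\frac{\mu_j}{\mu_j+\kappa},\qquad \Delta=\sum_jp_j^2 .$$

*Suppose that $|\gamma/\kappa+\sum_jp_j-n|\le1$ and $\Delta\le(1-\delta)n$. Then:*

1. *$\kappa\,a^TH^{-1}a=1+O_*(n^{-1/2})$, and its reciprocal is $O_*(1)$.*
2. *$\operatorname{tr}C=\frac{\Delta}{n-\Delta}\big(1+O_*(n^{-1/2})\big)$.*
3. *$\|C\|=O_*(1/n)$.*

*Proof.* Rescale so that $\kappa=1$. Let $H_j=H-\mu_ja_ja_j^T$ and

$$D=\gamma+\sum_jp_j(1-p_j).$$

Then $|D-(n-\Delta)|\le1$, so $D\ge\delta n-1$.

*Step 1: $\|H^{-1}\|$ and $\|H_j^{-1}\|$ are $O_*(1/n)$.* Put $t_j=\mu_j/(\mu_j+\frac12)\in[0,1)$. Then $\mu_j\ge t_j/2$ and $t_j\ge p_j+\frac12p_j(1-p_j)$. Hence

$$2H\succeq2\gamma I+\sum_jt_ja_ja_j^T,\qquad 2\gamma+\sum_jt_j\ge n-1+D/2 .$$

Lay half-open intervals of lengths $t_j$ end to end. Let $J$ index those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1]$ and independent of the $a_j$. Then $\mathbb P(j\in J)=t_j$ and $|J|\ge\lfloor\sum_jt_j\rfloor$.

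Form $W$ by adding to $\sum_{j\in J}a_ja_j^T$ the outer products of $\lfloor2\gamma\rfloor$ fresh standard Gaussian vectors. Then $2H\succeq\mathbb E[W\mid a_1,a_2,\dots]$. Given $J$, the matrix $W$ is Wishart, with at least $(1+\delta/4)n$ degrees of freedom for large $n$. The map $S\mapsto\lambda_{min}(S)^{-r}$ is convex and decreasing, so Jensen's inequality and (P2) give

$$\mathbb E\|H^{-1}\|^r\le2^r\,\mathbb E\|W^{-1}\|^r\le C_{r,\delta}\,n^{-r}.$$

Deleting one term lowers $\sum_jt_j$ by at most one, so the same bound holds for $H_j$.

*Step 2: lower bounds.* Let $L=8/\delta$ and $J_0=\{j:\mu_j>L\}$. Then

$$|J_0|\le(1+1/L)^2\Delta\le(1-\delta/2)n .$$

Write $H=H'+H''$, where $H'=\sum_{j\in J_0}\mu_ja_ja_j^T$. Since $\gamma+\sum_{j\notin J_0}\mu_j\le(L+1)(n+1)$, (P3) gives $\|H''\|=O_*(n)$.

Let $v$ be the projection of $a$ onto the orthogonal complement of $\{a_j:j\in J_0\}$. By Cauchy–Schwarz,

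$$a^TH^{-1}a\ge\frac{(a^Tv)^2}{v^THv}\ge\frac{\|v\|^2}{\|H''\|}.$$

The numerator is chi-squared with at least $\delta n/2$ degrees of freedom. Thus $1/(a^TH^{-1}a)=O_*(1)$.

Set $\tau=\operatorname{tr}H^{-1}$ and $z_j=a_j^TH_j^{-1}a_j$. The same argument gives $1/z_j=O_*(1)$. Jensen's inequality over $a$ gives $1/\tau=O_*(1)$.

*Step 3: the first claim.* Let $\tau'=n\operatorname{tr}H^{-2}$. By Step 1, $\tau$ and $\tau'$ are $O_*(1)$. Interlacing gives $0\le\operatorname{tr}H_j^{-k}-\operatorname{tr}H^{-k}\le\|H_j^{-1}\|^k$ for $k=1,2$. Together with (P1), this yields

$$z_j=\tau+O_*(n^{-1/2}),\qquad n\,a_j^TH_j^{-2}a_j=\tau'+O_*(n^{-1/2}). \tag{4.5}$$

Likewise $a^TH^{-1}a=\tau+O_*(n^{-1/2})$.

Expanding $n=\operatorname{tr}(H^{-1}H)$ by Sherman–Morrison gives

$$n=\gamma\tau+\sum_j\frac{\mu_jz_j}{1+\mu_jz_j}.$$

Replacing $z_j$ by $\tau$ changes the $j$th term by at most $p_j|z_j-\tau|\max(1,1/\tau)$. So the function

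$$\psi(t)=\gamma t+\sum_j\frac{\mu_jt}{1+\mu_jt}$$

satisfies $\psi(\tau)=n+O_*(\sqrt n)$. On the other hand, $|\psi(1)-n|\le1$ and

$$|\psi(\tau)-\psi(1)|=|\tau-1|\Big(\gamma+\sum_j\frac{\mu_j}{(1+\mu_j)(1+\mu_j\tau)}\Big)\ge\frac{|\tau-1|\,D}{\max(1,\tau)}.$$

It follows that $\tau=1+O_*(n^{-1/2})$.

*Step 4: the second claim.* We have

$$\Big|\frac{1+\mu_j}{1+\mu_jz_j}-1\Big|\le\frac{|z_j-1|}{z_j}=O_*(n^{-1/2}).$$

Combining this with (4.5),

$$a_j^TH^{-2}a_j=\frac{a_j^TH_j^{-2}a_j}{(1+\mu_jz_j)^2}=\frac{(1-p_j)^2}{n}\big(\tau'+O_*(n^{-1/2})\big). \tag{4.6}$$

Note that $\mu_j(1-p_j)=p_j$. Substituting (4.6) into $\tau=\operatorname{tr}(H^{-2}H)$ gives $\tau=D\tau'/n+O_*(n^{-1/2})$. Hence $\tau'=n/D+O_*(n^{-1/2})$. Substituting (4.6) into $\operatorname{tr}C=\sum_j\mu_j^2a_j^TH^{-2}a_j$ now proves the claim.

*Step 5: the third claim.* Since $\sum_{j\notin J_0}\mu_j^2a_ja_j^T\preceq LH$, the indices outside $J_0$ contribute at most $L\|H^{-1}\|$ to $\|C\|$.

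Let $Z$ have columns $a_j$ for $j\in J_0$, and let $\Lambda=\operatorname{diag}(\mu_j)_{j\in J_0}$. Then $\Lambda Z^T=Z^\dagger H'$. The indices in $J_0$ therefore contribute

$$\|\Lambda Z^TH^{-1}\|^2\le\|Z^\dagger\|^2\big(1+\|H''\|\,\|H^{-1}\|\big)^2=O_*(1/n),$$

by (P2) and Steps 1 and 2. ∎

The next proposition bounds the leakage from below with no restriction on $f_n$.

**Proposition 4.4.** *Fix $\Sigma$ with $d=\infty$, and let $\lambda_j\ge\mu_j\ge\lambda_{j+1}$ for all $j$. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of the matrix $C$ of Proposition 4.3 with $\gamma=0$. Let $\zeta_n=\sum_{k\ge2}\nu_kZ_k^2$, where the $Z_k$ are fresh independent standard Gaussians. Then, for every $\eta>0$,*

$$\mathbb P\Big(\frac{\zeta_n}{1+\zeta_n}\ge(1-\eta)f_n\Big)\to1 .$$

*Proof.* By interlacing, replacing $(\lambda_j)$ with $(\mu_j)$ lowers each of $d_1(\kappa)$ and $d_2(\kappa)$ by at most one.

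Suppose that Proposition 4.3 applies for some $\gamma$ and $\kappa$, with $\Delta\to\infty$. Then $\|C\|/\operatorname{tr}C\to0$ in probability. Given $C$, the corresponding sum $\sum_{k\ge2}\nu_kZ_k^2$ has mean $\operatorname{tr}C-\|C\|$ and variance at most $2\|C\|\operatorname{tr}C$. This sum is therefore

$$(1+o_P(1))\,\frac{\Delta}{n-\Delta}. \tag{4.7}$$

By passing to subsequences, we may assume either that $f_n\le1-\delta$ for some $\delta>0$ or that $f_n\to1$. In the first case, apply (4.7) with $\gamma=0$ and $\kappa=\kappa_n$. Since $\Delta\sim nf_n$, the claim follows.

In the second case, fix a small $\epsilon>0$. Choose $\kappa>\kappa_n$ with $d_1(\kappa)=(1-\epsilon)n$, and put $\gamma=\epsilon n\kappa$. Proposition 4.3 applies with $\delta=\epsilon$. Since $p^2-p'^2\le2(p-p')$ for $0\le p'\le p\le1$, we have

$$\Delta\ge nf_n-2\epsilon n-1\ge(1-3\epsilon)n$$

for large $n$.

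With $B=\sum_j\mu_j^2a_ja_j^T$, the matrix $C$ has the same eigenvalues as $B^{1/2}H^{-2}B^{1/2}$. These eigenvalues decrease as $\gamma$ increases. By (4.7), $\zeta_n\ge(1-o_P(1))(1-3\epsilon)/(3\epsilon)$. As $\epsilon$ is arbitrary, $\zeta_n\to\infty$ in probability. ∎

**Proposition 4.5.** *Every fixed $\Sigma$ with $d=\infty$ satisfies*

$$f_n\le f_m\max(m/n,\,n/m)\quad\text{for all }m,n,\qquad\text{and}\qquad\sum_n\frac{f_n}{n}=\infty .$$

*Proof.* Regard each $d_k$ as a function of $u=-\log\kappa$. Then $d_k'=k(d_k-d_{k+1})$, so $d_2$ is increasing. Also, by Cauchy–Schwarz,

$$\big(\log(d_2/d_1^2)\big)'=2(d_2/d_1-d_3/d_2)\le0 .$$

Thus $nf_n$ is nondecreasing and $f_n/n$ is nonincreasing. This is the first claim.

Let $\phi=d_2/d_1\in(0,1)$. We have

$$(\log d_1)'=1-\phi,\qquad(\log(\kappa d_1))'=-\phi,\qquad|\phi'|\le2 .$$

As $u\to\infty$, $d_1\to\infty$ because the rank is infinite, and $\kappa d_1\to0$ because the trace is finite. So $\int^\infty\phi\,du$ and $\int^\infty(1-\phi)\,du$ both diverge.

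Suppose that $\int^\infty\phi(1-\phi)\,du$ converged. Its integrand is Lipschitz, so it would tend to zero. By continuity, $\phi$ would tend to $0$ or to $1$. One of the two integrals above would then converge, a contradiction.

Finally, change variables to $t=d_1$ and use the monotonicity of $d_2/d_1^2$:

$$\infty=\int_{\{d_1\ge1\}}\phi(1-\phi)\,du=\int_1^\infty\frac{d_2}{t^2}\,dt\le\sum_{n\ge1}\frac{f_n}n .\qquad∎$$

### 4.4 Main Results

**Proof of Theorem 2.4.** Let $h_i=\mathbb E[P_i(1-P_i)]$ and $h=\sum_iw_ih_i$.

The variable $T=\|a_i\|^2\sim\chi^2_n$ is independent of $A_i$ and of the direction of $a_i$. Conditionally on these, $P_i=tT/(1+tT)$ for a constant $t>0$, so $T\,\partial P_i/\partial T=P_i(1-P_i)$. The chi-squared identity $\mathbb E[(T-n)\varphi(T)]=2\mathbb E[T\varphi'(T)]$ gives $\operatorname{Cov}(T,P_i)=2h_i$. Since $\operatorname{Var}T=2n$,

$$\operatorname{Var}P_i\ge\frac{2h_i^2}n .$$

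Now use $m=\sum_iw_i\mathbb EP_i$, (4.3), and the bounds $w_i\le1$ and $h_i\le\mathbb EP_i$. With Jensen's inequality, they give $m-M\le h$ and

$$M-m^2\ge\sum_iw_i\operatorname{Var}P_i+\frac{\sigma^2}n\sum_i(\mathbb EP_i)^2\ge\frac{2+\sigma^2}{n}\sum_iw_ih_i^2\ge\frac{2+\sigma^2}n\,h^2 .$$

The upper bound follows from (4.1).

For sharpness, take $\Sigma=\operatorname{diag}\big(t,\frac1{d-1}I_{d-1}\big)$ with $t>0$, and $\beta=v_1/\sqrt t$. Let $d\to\infty$ with $n$ and $t$ fixed. Then $A_1\to I_n$ in probability, and each moment of $\|A_1^{-1}\|$ stays bounded by (P2).

The leakage $\xi_1=s_1/(d-1)$ has mean tending to zero. The coordinates $j\ge2$ contribute at most $\mathbb E\operatorname{tr}A_1^{-1}/(d-1)\to0$ to $V_n$. With $T\sim\chi_n^2$, we obtain

$$m\to\mathbb E\frac{tT}{1+tT},\qquad M\to\mathbb E\frac{t^2(T^2+\sigma^2T)}{(1+tT)^2}.$$

As $t\to0$, these limits are asymptotic to $tn$ and $t^2(n^2+2n+\sigma^2n)$. So $m>M$ for small $t$, and (4.1) tends to $1+n^2/(2n+\sigma^2n)$. ∎

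**Proof of Theorem 2.5.** The hypothesis implies $n\ge4$. By (4.4), $\mathbb EP_i\ge1/2$ for $i\le k$, so (4.3) gives $V_n\ge k/(4n)$. By (4.2) and (4.4),

$$F\le\frac{\|\beta\|^2\operatorname{tr}(\Sigma)}{n-2}\le\frac{2\|\beta\|^2\operatorname{tr}(\Sigma)}{n}\le\sigma^2V_n<G_n .$$

Proposition 4.1 now gives $c_{opt}<1$. ∎

**Proof of Theorem 2.6.** We may replace the space by the closed span of the support of $x$, and $\beta$ by its projection onto that span. Write $\Pi_n$ for the projection onto the span of the first $n$ samples. The samples are almost surely dense in the support, so $\Pi_n\to I$ strongly.

Let $\hat\Sigma=X^TX/n$. Since $\hat\Sigma\beta$ lies in the span of the samples,

$$F=\mathbb E\big[(\Sigma\beta-\hat\Sigma\beta)^T(I-\Pi_n)\beta\big].$$

By Cauchy–Schwarz and dominated convergence,

$$nF^2\le\mathbb E\big[\|x\|^2(x^T\beta)^2\big]\ \mathbb E\|(I-\Pi_n)\beta\|^2\to0 . \tag{4.8}$$

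Suppose that $\Gamma_n>1$, and set $\omega=(X^\dagger)^T\Sigma\beta$. Then $\mathbb E[\omega^TX\beta]=m$ and $\mathbb E\|X\beta\|^2=n$, so $\mathbb E\|\omega\|^2\ge m^2/n$. Consequently,

$$M-m^2\ge\operatorname{Var}(\beta^T\Sigma\theta_{MN})\ge\sigma^2\,\mathbb E\|\omega\|^2\ge\frac{\sigma^2m^2}n .$$

Also $0<m-M\le m-m^2=mF$. By (4.1), $\Gamma_n-1\le nF^2/\sigma^2$. Hence $\Gamma_n\to1$.

Now assume that the samples are almost surely linearly independent. Let $x$ be a further independent sample, and put

$$u=(I-\Pi_n)x,\qquad u'=(I-\Pi_n)x_{n+1},\qquad r_n=\frac{u^Tu'}{\|u\|\,\|u'\|}.$$

With $n+1$ samples, the last column of $X^\dagger$ is $u'/\|u'\|^2$. Exchangeability of $x$ and $x_{n+1}$, followed by the AM–GM inequality, gives

$$\frac{V_{n+1}}{n+1}=\mathbb E\frac{(u^Tu')^2}{\|u'\|^4}=\frac12\,\mathbb E\Big[(u^Tu')^2\big(\|u\|^{-4}+\|u'\|^{-4}\big)\Big]\ge\mathbb E\,r_n^2 .$$

On the other hand,

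$$\|(I-\Pi_{n+1})x\|^2=(1-r_n^2)\,\|(I-\Pi_n)x\|^2 .$$

These distances are positive and tend to zero, so $\sum_nr_n^2=\infty$ almost surely. Thus $\sum_nV_n/n=\infty$.

Whenever $\Gamma_n>1$, we have $\sigma^2V_n\le G_n<F=O(n^{-1/2})$ by (4.8). This cannot hold for all large $n$. ∎

**Proof of Theorem 2.7.** By (4.4) and dominated convergence,

$$G_n\le\|\beta\|^2\,\mathbb E\operatorname{tr}(\Sigma(I-\Pi))=\|\beta\|^2\sum_i\lambda_iq_i\to0 .$$

Since $F^2\le G_n$, it follows that $M=1-2F+G_n\to1$. If $F>G_n$, then (4.1) applies. If $0\le F\le G_n$, then $\Gamma_n=1$ and $F^2/G_n\le G_n$. In both cases,

$$1/\Gamma_n=(1+o(1))\,(1-F^2/G_n). \tag{4.9}$$

By passing to subsequences, it suffices to consider two cases.

*Case 1: $f_n\le1-\delta$.* Put $\rho_n=f_n/(1-f_n)$, and note that $1/n=o(\rho_n)$. Apply Proposition 4.3 with $H=A_i$, $a=a_i$, $\gamma=0$ and $\kappa=\kappa_n$. Uniformly in $i$,

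$$1-P_i=\frac{\kappa_n}{\lambda_i+\kappa_n}\big(1+O_*(n^{-1/2})\big),\qquad\operatorname{tr}C_i=(1+o(1))\,\rho_n\big(1+O_*(n^{-1/2})\big).$$

The first estimate gives

$$q_i=(1+o(1))\frac{\kappa_n}{\lambda_i+\kappa_n},\qquad\operatorname{Var}P_i=O(q_i^2/n).$$

The second gives $\mathbb E\xi_i=(1+o(1))\rho_n$ and $\|\xi_i\|_{L^2}=O(\rho_n)$. Hence, uniformly in $i$,

$$\mathbb E\big[(1-P_i)^2(1+\xi_i)\big]=q_i^2\big(1+(1+o(1))\rho_n\big).$$

By (4.2),

$$1-\frac{F^2}{G_n}=1-K_n+(1+o(1))K_nf_n,\qquad K_n:=\frac{(\sum_iw_iq_i)^2}{\sum_iw_iq_i^2}.$$

By monotone convergence,

$$\sum_i\frac{w_i}{\lambda_i+\kappa_n}\to\|\beta\|^2,\qquad\sum_i\frac{w_i}{(\lambda_i+\kappa_n)^2}\to\beta^T\Sigma^{-1}\beta\in(0,\infty].$$

So $K_n\to K$, which proves the formula when $K<1$.

If $K=1$, all indices with $w_i>0$ share one eigenvalue. By symmetry they share one value of $q_i$. Then $K_n=1$ exactly, and the formula follows again.

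If $K>0$, the same estimates give $F\sim\kappa_n\|\beta\|^2$ and $G_n=O(\kappa_n^2)$. Since $c_{opt}-1=(F-G_n)/M$, this proves the claim about $c_{opt}$.

*Case 2: $f_n\to1$.* By (4.9), we must show that $F^2/G_n\to0$. Cauchy–Schwarz and (4.2) give

$$\frac{F^2}{G_n}\le\sum_iw_i\,\mathbb E\frac1{1+\xi_i}.$$

For each fixed $i$, the sequence $(\lambda_j)_{j\ne i}$ interlaces $(\lambda_j)$, and $\xi_i$ stochastically dominates the corresponding $\zeta_n$. By Proposition 4.4, $\xi_i\to\infty$ in probability. Dominated convergence completes the proof. ∎

**Proof of Theorem 2.9.** *Necessity.* By Theorem 2.7 and Proposition 4.1(4), every fixed Gaussian problem has $\Gamma_n\le2/f_n$ for large $n$. If $\Gamma_n\ge g_n$ for large $n$, there is a constant $b$ with $g_n\le b/f_n$ for all $n$. The first claim of Proposition 4.5 then gives $g_n^*\le b/f_n$, and the second gives (2.1).

*Sufficiency.* Assume (2.1). The envelope satisfies $g_n^*\le g_m^*\max(m/n,n/m)$, so it is finite everywhere. For $k\ge0$, put $e_k=1/g^*_{2^k}\in(0,1]$. Then

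$$2^{-|k-l|}e_k\le e_l\quad\text{for all }k,l,\qquad\sum_ke_k=\infty .$$

We first select the dyadic scales that will carry eigenvalues. Let

$$\mathcal S=\{k:\ e_l\le(3/2)^{|k-l|}e_k\text{ for all }l\}.$$

Given $l$, choose $k$ to maximize $(2/3)^{|k-l|}e_k$. Then $e_l\le(2/3)^{|k-l|}e_k$, and $k\in\mathcal S$ by the triangle inequality. Summing over $l$ gives $\sum_le_l\le5\sum_{k\in\mathcal S}e_k$. Therefore

$$\sum_{k\in\mathcal S}e_k=\infty .$$

Next, given $l$, let $k_0$ be the first element of $\mathcal S$ with $k_0\ge l$. For every $k\ge k_0$,

$$2^{-(k-l)}e_k\le(3/4)^{k-k_0}\,2^{-(k_0-l)}e_{k_0}\le(3/4)^{k-k_0}e_l .$$

Arguing in the same way to the left of $l$ and summing, we obtain

$$\sum_{k\in\mathcal S}2^{-|k-l|}e_k\le8e_l\quad\text{for every }l. \tag{4.10}$$

We now build the covariance. Let $N_k=\lfloor2^ke_k/256\rfloor$ for $k\in\mathcal S$, and $N_k=0$ otherwise. Define

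$$T_0=1,\qquad T_{k+1}=(1-2^{-k}N_k)\,T_k,\qquad\ell_k=2^{-k}T_k .$$

Let $\Sigma$ have the eigenvalue $\ell_k$ with multiplicity $N_k$.

Since $\sum_k2^{-k}N_k=\infty$, the rank is infinite and $T_k\to0$. Also $N_k\ell_k=T_k-T_{k+1}$, so $\sum_{l\ge k}N_l\ell_l=T_k$. In particular, $\operatorname{tr}(\Sigma)=1$.

For $l\ge k$ we have $\ell_l\le2^{k-l}\ell_k$. Using this and (4.10),

$$d_1(\ell_k)\ge\frac{T_k}{2\ell_k}=2^{k-1},\qquad d_2(\ell_k)\le\sum_{l<k}N_l+\sum_{l\ge k}4^{k-l}N_l\le\frac{2^ke_k}{32}.$$

Given $n$, choose $k$ with $2^{k-2}<n\le2^{k-1}$. Then $\kappa_n\ge\ell_k$ and $e_k\le4/g_n^*$, so

$$f_n\le\frac{d_2(\ell_k)}n\le\frac{e_k}8\le\frac1{2g_n}.$$

Take $\beta$ to be an eigenvector, with no noise. Theorem 2.7 gives $\Gamma_n\ge(2-o(1))g_n$. ∎

**Proof of Corollary 2.10.** The first claim follows directly from (2.1), and the third follows from the first. The bound $\Gamma_n=o(n)$ follows from $\Gamma_n=O(1/f_n)$ and $nf_n\to\infty$.

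Now let $g_n=o(n)$, and assume without loss of generality that $g_n\ge1$. Inductively choose $n_1<m_1<n_2<m_2<\cdots$ so that

$$m_j\ge n_jg_{n_j},\qquad n_{j+1}/g_{n_{j+1}}\ge2m_j .$$

Let $\tilde g$ equal $g$ at the points $n_j$ and equal one elsewhere. Then $\tilde g^*_{m_j}=1$, so $\tilde g^*\le2$ on each interval $[m_j,2m_j)$. Thus $\tilde g$ satisfies (2.1), and Theorem 2.9 applies. ∎

**Proof of Theorem 2.11.** Write $\theta=\theta_{MN}$. Gaussian conditioning on the labels gives

$$X=Y(\Sigma\beta)^T+\tilde X .$$

Here $Y\sim N(0,I_n)$ is independent of $\tilde X$, and the rows of $\tilde X$ are i.i.d. Gaussian with covariance $\tilde\Sigma=\Sigma-\Sigma\beta\beta^T\Sigma$. The positive eigenvalues $\mu_j$ of $\tilde\Sigma$ interlace $(\lambda_j)$.

Let $\varphi=1-\beta^T\Sigma\theta$ and $Q=\theta^T\tilde\Sigma\theta=\|\theta\|_\Sigma^2-(1-\varphi)^2$. Expanding the squares gives

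$$R(\theta)=Q+\varphi^2,\qquad\min_cR(c\theta)=Q/\|\theta\|_\Sigma^2 . \tag{4.11}$$

We have $R(\theta)>0$ almost surely, since a fixed nonzero vector almost surely lies outside the span of the samples.

The equation $X\theta=Y$ becomes $\tilde X\theta=\varphi Y$. Moreover, $\theta$ lies in the span of $\Sigma\beta$ and the rows of $\tilde X$. Hence $\theta-\varphi\tilde X^\dagger Y$ is a multiple of

$$z=(I-\tilde X^\dagger\tilde X)\Sigma\beta,$$

which depends only on $\tilde X$. Let $\Pi_z^\perp$ be the projection onto the orthogonal complement of $\tilde\Sigma^{1/2}z$. Then

$$Q\ge\varphi^2\xi,\qquad\xi:=\|\Pi_z^\perp\tilde\Sigma^{1/2}\tilde X^\dagger Y\|^2 .$$

Given $\tilde X$, the variable $\xi$ is a Gaussian quadratic form. Its matrix is $(\tilde X^\dagger)^T\tilde\Sigma\tilde X^\dagger$ minus a positive semidefinite matrix of rank at most one. The first of these is the matrix $C$ in Proposition 4.4. By interlacing, $\xi$ stochastically dominates $\zeta_n$.

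By (4.11),

$$\frac{\min_cR(c\theta)}{R(\theta)}\ge\frac1{\|\theta\|_\Sigma^2}\cdot\frac{\xi}{1+\xi}.$$

Since $G_n\to0$, we have $\|\theta\|_\Sigma\to1$ in probability. Proposition 4.4 now proves the first claim.

Under the hypothesis of the second claim, the first forces $g_n\le2/f_n$ for all large $n$. Proposition 4.5 then gives (2.1), as in the proof of Theorem 2.9. ∎

## References

- P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences* 117.
- T. Cacoullos (1982). On upper and lower bounds for the variance of a function of a random variable. *Annals of Probability* 10.
- C. Cheng (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- C. Cheng and A. Montanari (2024). Dimension free ridge regression. *Annals of Statistics* 52. arXiv:2210.08571.
- J. Freeman (2025). Shrinkage to infinity: Reducing test error by inflating the minimum norm interpolator in linear models. arXiv:2510.19206.
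- N. Halko, P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53.
- T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* 50.
- D. Kobak, J. Lomond and B. Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research* 21.
- Y. Li, H. Zhang and Q. Lin (2023). Kernel interpolation generalizes poorly. arXiv:2303.15809.
- T. Misiakiewicz and B. Saeed (2024). A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
- G. Ranade and A. Sahai (2026). The fourth quadrant: A stylized view of benign misfitting. arXiv:2608.01032.
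- M. Rudelson and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.
- J. W. Silverstein and Z. D. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis* 54.
- A. Tsigler and P. L. Bartlett (2023). Benign overfitting in ridge regression. *Journal of Machine Learning Research* 24.
- P. Zhao (2026). Beyond negative-ridge endpoints: Mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474.
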